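# Distributed Online Private Learning of Nonsmooth Nondecomposable Objectives from Bandit Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a time-varying directed network in which each node controls one block of a joint decision in $\mathbb R^d$, and a convex cost couples all the blocks. Existing private methods for this problem need smooth costs and derivative feedback, and their privacy budget grows linearly with the horizon $T$. We remove all three restrictions. For any sequence of bounded convex costs fixed in advance, our algorithm uses one noisy cost measurement per node and round, needs no trusted party, and makes all messages and decisions $\epsilon$-differentially private over the whole horizon. Its expected regret is $\mathrm{poly}(d,\log T)\,(\sqrt{\tau T}+1/\epsilon)$, where $\tau$ is the time a message needs to cross the network. The same bound holds with partial-derivative feedback. Lower bounds show that the dependence on $T$, $\tau$ and $\epsilon$ is optimal up to logarithms. The result appears to be new even for one node, where it shows that privacy has only an additive price in adversarial bandit convex optimization. The main tool is a convex lower model of the cost that is valid on the whole feasible set but can be measured in a small ball.

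## 1 Introduction

In many networked systems the cost depends on the joint action of all nodes and is not a sum of separately controlled terms. Such objectives are called *nondecomposable*. The nodes must communicate to coordinate, and their messages can expose the individuals whose data generate the costs. Often no formula for the cost is available, so the nodes can only measure the outcome of the action they took. We ask how much regret privacy adds in this situation.

### 1.1 Related Works

**Nondecomposable online learning:** The problem was introduced in [2]. Lee, Nedić and Raginsky [3] obtained regret $\mathcal O(\sqrt T)$ for smooth costs, and coupled constraints are treated in [4]. Cheng, Liao and Li [1] added Laplace noise to the method of [3]. They obtain regret $\mathcal O(\sqrt T/\epsilon^2)$ with total budget $T\epsilon$, and they name bandit feedback and delays as future directions.

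**Bandit convex optimization:** The one-point gradient estimator gives regret $\mathcal O(T^{3/4})$ [5]. Regret $\mathrm{poly}(d)\sqrt T$ was later obtained by information-theoretic arguments [6], [7], by kernel methods [8], and by an online Newton method [9]. These algorithms are centralized and not private.

**Differential privacy:** For linear losses with full information, privacy has an additive price [10]. For convex losses, gradient methods give $\sqrt{T/\epsilon}$ [11] and lazy methods give $\sqrt T+T^{1/3}/\epsilon^{2/3}$ [12]. Recently, [13] reached $\tilde{\mathcal O}(d^2\sqrt T+d^5/\epsilon)$, with a central learner that sees each entire loss function and runs in time $T^{\mathcal O(d)}$.

Under bandit feedback, [14] gives $T^{3/4}/\epsilon$. Perturbing each observation [15] and running a $\sqrt T$ algorithm gives $\sqrt T/\epsilon$, and batching as in [16] lowers this to $\sqrt{T/\epsilon}$. In every bound for adversarial convex bandits that we know of, the privacy parameter multiplies a power of $T$.

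**Motivations:** Without smoothness, approximate consensus on the query point is of no use. For $f(\mathbf x)=|x_1-x_2|$, nodes that query at $(\delta,0)$ and $(0,\delta)$ both see partial derivative $+1$, yet $(1,1)$ is far from every subgradient. The natural remedy is a common, public query point. That point must itself be private, so it can follow the data only slowly. Meanwhile, the costs are revealed only at that point. Full-information methods never face this conflict.

**TABLE 1: Related References** (dimension factors and logarithms omitted)

| Reference | Network | Nonsmooth | Feedback | Total budget | Regret |
|---|---|---|---|---|---|
| [3] | ✓ | × | partial derivative | none | $\sqrt T$ |
| [1] | ✓ | × | partial derivative | $T\epsilon$ | $\sqrt T/\epsilon^2$ |
| [8], [9] | × | ✓ | bandit | none | $\sqrt T$ |
| [14] | × | ✓ | bandit | $\epsilon$ | $T^{3/4}/\epsilon$ |
| [11] | × | ✓ | gradient | $(\epsilon,\delta)$ | $\sqrt{T/\epsilon}$ |
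| [13] | × | ✓ | entire function | $\epsilon$ | $\sqrt T+1/\epsilon$ |
| This work | ✓ | ✓ | bandit or partial derivative | $\epsilon$ | $\sqrt{\tau T}+1/\epsilon$ |

### 1.2 Contributions

We propose a framework called flattened exponential weights (FEW). It uses the data only through running sums of $d+d^2$ statistics, and noise in these sums enters its regret additively (Theorem 1).

Its private implementation on $n$ nodes, DP-FEW, is $\epsilon$-differentially private over the whole horizon (Theorem 2). Its regret is (Theorem 3)
$$\tilde{\mathcal O}\Big(\sqrt{d\tau T}+d^{5.5}\sqrt T+d^4\tau+\frac{\sqrt n\,d^{7.5}}{\epsilon}\Big).$$

We also prove lower bounds of order $\sqrt{d\tau T}$ and $d/\epsilon$ (Theorem 4). In fixed dimension, this determines the minimax regret up to logarithms, and privacy is essentially free down to $\epsilon\approx1/\sqrt{\tau T}$. We do not claim that the other powers of $d$ are optimal.

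Several ingredients are borrowed:

- the spherical gradient estimator [5];
- exponential weights on a lower model of the cost [8];
- the use of negative regret to pay for estimation error [8], [17];
- tree counters [18], [19];
- the observation that centered counter noise is harmless against oblivious linear losses [10].

To our knowledge, the lower model in Lemma 2, the flattening step, and the accounting by epochs are new.

### 1.3 Organization and Notations

Section 2 sets up the problem. Section 3 presents FEW and its regret bound, and Section 4 presents DP-FEW. Section 5 gives the lower bounds, and Section 6 concludes. Proofs are in the appendices.

| Notation | Definition |
|---|---|
| $\lVert\cdot\rVert$ | Euclidean norm of all entries (Frobenius norm for matrices) |
| $\lVert\cdot\rVert_1$ | sum of the absolute values of all entries |
| $W$, $\Theta$ | uniform points in the unit ball and on the unit sphere of $\mathbb R^d$ |
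| $\mathrm{Lap}(\sigma)$ | law with density $e^{-\lvert y\rvert/\sigma}/(2\sigma)$ |
| $\iota$ | $\ln(24d^2T^5)$, where $T\ge2$ |
| $\mathcal O$, $\tilde{\mathcal O}$ | hide absolute constants, and also powers of $\iota$, respectively |

## 2 Preliminaries

### 2.1 Graph Theory

At the end of round $t$, the nodes $1,\dots,n$ send messages along the edges of a digraph $\mathcal G(t)$. The graph sequence does not depend on the data. It has *flooding time* $\tau\ge1$ if anything a node learns in round $t$ can be relayed to all nodes before their decisions in round $t+\tau$.

For a fixed strongly connected digraph, one can take $\tau$ to be the diameter. For the $B$-strongly connected sequences of [1], one can take $\tau=nB$, because each full window of $B$ rounds informs a new node.

The nodes know $\tau$ and $T$, and they share public random coins. These coins need not be secret. Node 1 could draw them $\tau$ rounds ahead and flood them, at an extra regret of $\mathcal O(\tau)$.

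### 2.2 Problem Formulation

In round $t$, node $i$ chooses $\mathbf x_i(t)\in\chi_i$. The joint decision $\mathbf x(t)$ lies in $\mathcal X=\chi_1\times\dots\times\chi_n\subset\mathbb R^d$. The pseudo-regret is
$$\bar{\mathcal R}(T)=\mathbb E\sum_{t=1}^Tf_t(\mathbf x(t))-\min_{\mathbf u\in\mathcal X}\sum_{t=1}^Tf_t(\mathbf u).\tag{1}$$

Each node sees only its own feedback and the messages it receives. Let $\omega_1,\dots,\omega_T$ be independent noise variables with a fixed law, and let $\mathbf x^\circ$ be a known interior point of $\mathcal X$. We consider two kinds of feedback.

**(B) Bandit feedback.** Node $i$ receives a number $r_i(t)=r_{i,t}(\mathbf x(t),\omega_t)$. For all $\mathbf x$ and $\omega$,
$$\sum_i|r_{i,t}(\mathbf x,\omega)|\le1,\qquad\mathbb E\sum_ir_{i,t}(\mathbf x,\omega_t)=f_t(\mathbf x).\tag{2}$$

**(P) Partial-derivative feedback,** as in [1], [3]. Node $i$ picks $\mathbf y_i(t)\in\mathcal X$ and receives the $i$-th block $\mathbf q_{i,t}$ of a vector $\mathbf q_t(\mathbf y_i(t),\omega_t)$. Here $\mathbb E\,\mathbf q_t(\mathbf y,\omega_t)\in\partial f_t(\mathbf y)$ for interior $\mathbf y$, and
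$$\sum_i|\langle\mathbf q_{i,t}(\mathbf y,\omega),\mathbf x_i-\mathbf x_i^\circ\rangle|\le1\quad\text{for all }\mathbf x,\mathbf y,\omega.$$

The bound $1$ only fixes the unit of cost. In (P), it holds whenever $\|\mathbf q_t\|\cdot\operatorname{diam}\mathcal X\le1$.

**Assumption 1.** The set $\mathcal X$ is compact and convex with nonempty interior. Each $f_t$ is convex and continuous. The costs and feedback maps are fixed before the first round and satisfy (B) or (P).

**Motivating example.** Several controllers share a resource, and one customer arrives per round. Each controller meters a part $r_i(t)$ of the cost of serving that customer. Every part may depend on all the controls, and only the total needs to be convex. A single sensor that measures the whole cost is a special case.

**Lemma 1.** *If all nodes know $\mathbf x(t)$, then feedback (P) can simulate feedback (B) for the costs $f_t-f_t(\mathbf x^\circ)$, which have the same regret.*

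*Proof.* See Appendix A.

In our algorithm all nodes do know $\mathbf x(t)$. Sections 3 and 4 therefore assume (B), which implies $|f_t|\le1$.

### 2.3 Privacy Concern and Attack Model

The attacker has unlimited computing power. Its *view* consists of the public coins and every message, decision and query point in all $T$ rounds.

### 2.4 Differential Privacy

**Definition 1.** Two input sequences are *adjacent* if their costs and feedback maps differ in at most one round. In that round, the feedback of all nodes may change.

**Definition 2** ([20])**.** An algorithm is *$\epsilon$-differentially private* if the probability of every event determined by the view changes by a factor of at most $e^\epsilon$ between adjacent inputs.

## 3 The Basic Framework and Regret Bound

### 3.1 The Basic Framework: FEW

Fix the constants
$$\rho=\frac1{32\sqrt d},\qquad\gamma=\frac1{256d},\qquad\vartheta=\frac\gamma{400},\qquad V=\frac{5d}\rho.$$

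FEW divides time into epochs. In epoch $k$ it holds a log-concave density $p_k$ on $\mathcal X$ and plays close to its mean.

A *frame* of a density $p$ is a pair $(\boldsymbol\mu,A)$, with $A$ invertible, such that $Z=A^{-1}(X-\boldsymbol\mu)$ for $X\sim p$ satisfies
$$\|\mathbb EZ\|\le\vartheta,\qquad\operatorname{Cov}(Z)\succeq I,\qquad\mathbb EZZ^\top\preceq2I.\tag{3}$$
The mean and the square root of the covariance always form a frame. All nodes select frames by the same rule, which may use separate public coins.

Each round produces a statistic $\hat Y_t=(\hat{\mathbf g}_t,\hat H_t)\in\mathbb R^d\times\mathbb R^{d\times d}$. FEW reads these statistics only through two noisy running sums,
$$P^{(j)}(t)=\sum_{s\le t}\hat Y_s+N^{(j)}(t),\qquad P^{(j)}(0)=0,\qquad j=1,2.\tag{4}$$

**Assumption 2.** All nodes know $P^{(j)}(t)$ from round $t+\tau$ on. The processes $N^{(1)}$ and $N^{(2)}$ are centered. They are independent of each other, of the public coins and of the $\omega_t$. For a known $\nu\ge0$,
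$$\mathbb E\|N^{(j)}(t)\|^2\le\nu^2,\qquad\mathbb P\Big[\max_{j,t}\|N^{(j)}(t)\|>\nu\Big]\le\tfrac12T^{-4}.$$

The remaining parameters are
$$\Gamma=6V\sqrt{T\iota}+2\nu+32\tau,\qquad\Lambda=\frac{5000\,d\,\Gamma}\gamma+\gamma\sqrt{\frac{\tau T}{d\ln T}},$$
$$\beta=\frac\gamma{4000\Lambda},\qquad\lambda=4\Gamma\beta,\qquad\eta=\frac\gamma{2\Lambda}.\tag{5}$$

If the current epoch began in round $t_k$, define the *window sums*
$$Q^{(j)}(t)=P^{(j)}(t-\tau)-P^{(j)}(t_k-1)\quad\text{if }t-\tau\ge t_k,$$
and $Q^{(j)}(t)=0$ otherwise.

---

**Protocol 1: FEW**

Start with $k=1$, $t_1=1$, the uniform density $p_1$ on $\mathcal X$, and a frame $(\boldsymbol\mu_1,A_1)$. For $t=1,\dots,T$:

1. **Update.** If $\|Q^{(1)}(t)\|\ge\Lambda$, set $\tilde Y_k=(\tilde{\mathbf g}_k,\tilde H_k)=Q^{(1)}(t)$. With $\mathbf z=A_k^{-1}(\mathbf x-\boldsymbol\mu_k)$, put
$$m_k(\mathbf x)=\langle\tilde{\mathbf g}_k,\mathbf z\rangle+\|\tilde H_k\mathbf z\|,\qquad p_{k+1}\propto p_k^{1-\lambda}e^{-\beta m_k}.\tag{6}$$
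Then increase $k$ by one, set $t_k=t$, and select a frame of the new density. Both window sums become zero.

2. **Shift.** Let $\mathbf s_t$ be $-\eta$ times the vector part of $Q^{(2)}(t)$, projected onto the ball of radius $\gamma$.

3. **Draw.** Using public coins, choose one of the following, each with probability $1/3$:
   - *Sphere:* $\mathbf z_t=\rho\Theta_t$ and $\Psi_t=\frac{3d}\rho(\Theta_t,\Theta_t\Theta_t^\top)$.
   - *Ball:* $\mathbf z_t=\rho W_t$ and $\Psi_t=\frac3\rho(\mathbf 0,-I)$.
   - *Shift:* $\mathbf z_t=\mathbf s_t$ and $\Psi_t=0$.

4. **Play.** Each node plays its block of $\mathbf x(t)=\boldsymbol\mu_k+A_k\mathbf z_t$. The statistic of the round is $\hat Y_t=\sum_ir_i(t)\Psi_t$.

---

Each $m_k$ is convex whatever the noise. Hence every $p_k$ is positive, continuous and log-concave on $\mathcal X$. Lemma 3(a) below shows that the decisions are feasible. Note also that $\|\hat Y_t\|\le\|\Psi_t\|\le V$.

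**Discussion:** An epoch ends when the costs have accumulated either a large curvature or a large slope near $\boldsymbol\mu_k$. Both cases yield a profit. Curvature makes playing near the mean cheaper than sampling from $p_k$, and a persistent slope is exploited by the shift.

The threshold $\Lambda$ is so large that this profit covers all errors of the epoch, including the privacy noise. One difficulty remains: an error in the slope is amplified at distant comparators. The flattening exponent $1-\lambda$ compensates for this while preserving log-concavity.

### 3.2 The Generic Regret Bound

We use the following published facts.

**Proposition 1.**

*(a) ([21, Theorem 5.1 and Lemmas 5.5, 5.17]) Marginals of log-concave laws are log-concave. A real log-concave variable $\xi$ with mean $0$ and variance $1$ has density at most $1$, and $\mathbb P[|\xi|>y]\le e^{1-y}$.*

*(b) ([22, Theorem 3.5]) Let $M_t$ be a martingale in a Hilbert space, with $M_0=0$ and increments of norm at most $b$. Then $\mathbb P[\max_{t\le T}\|M_t\|\ge y]\le2e^{-y^2/(2Tb^2)}$.*

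The next lemma supplies the lower model.

**Lemma 2.** *Let $\phi$ be convex, with $|\phi|\le1$, on a convex set containing the ball of radius $0.124$ about the origin. Define*
$$a=\mathbb E\phi(\rho W),\quad\mathbf g=\mathbb E\nabla\phi(\rho W),\quad H=\mathbb E[W\nabla\phi(\rho W)^\top],\quad c=\rho\operatorname{tr}H.$$
*Then:*

*(a) $\|\mathbf g\|\le22$, $\|H\|\le22$ and $0\le c\le1$.*

*(b) $\mathbf g=\frac d\rho\mathbb E[\phi(\rho\Theta)\Theta]$, $\;H=\frac d\rho\mathbb E[\phi(\rho\Theta)\Theta\Theta^\top]-\frac a\rho I$, and $\mathbb E\phi(\rho\Theta)=a+c/d$.*

*(c) $\phi(\mathbf z)\ge a-2c+\langle\mathbf g,\mathbf z\rangle+\|H\mathbf z\|$ for every $\mathbf z$ in the domain.*

*(d) $\phi(\mathbf s)\le a+3c+\langle\mathbf g,\mathbf s\rangle$ whenever $\|\mathbf s\|\le\gamma$.*

*Proof.* See Appendix B.

**Lemma 3.** *Let $p$ be a positive continuous log-concave density on $\mathcal X$, with frame $(\boldsymbol\mu,A)$ and with $X,Z$ as in (3). Put $\Delta(\mathbf x)=\ln(\max p/p(\mathbf x))$. Then:*

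*(a) $\boldsymbol\mu+A\mathbf z\in\mathcal X$ whenever $\|\mathbf z\|\le0.124$.*

*(b) $\|A^{-1}(\mathbf u-\boldsymbol\mu)\|\le2\Delta(\mathbf u)+12d$ for all $\mathbf u\in\mathcal X$.*

*(c) If $0\le\lambda\le1/6$, $\beta>0$ and $\beta\|\mathbf g\|\le1/40$, then for every matrix $H$,*
$$\ln\mathbb E\,e^{\lambda\Delta(X)-\beta\langle\mathbf g,Z\rangle-\beta\|HZ\|}\le2\lambda d+\beta\vartheta\|\mathbf g\|+6\beta^2\|(\mathbf g,H)\|^2-\frac\beta4\|H\|.$$

*Proof.* See Appendix C.

For a round $t$ in epoch $k$, let $a_t,\mathbf g_t,H_t,c_t$ be the quantities of Lemma 2 for $\phi_t(\mathbf z)=f_t(\boldsymbol\mu_k+A_k\mathbf z)$. Put $Y_t=(\mathbf g_t,H_t)$, so that $\|Y_t\|\le32$.

A subscript $[k]$ denotes a sum over all rounds of epoch $k$. Let $K$ be the last epoch. For the analysis only, let $\tilde Y_K$ be the value of $Q^{(1)}(T)$ after step 1, and define $m_K$ and $p_{K+1}$ by (6).

**Lemma 4.** *There is an event $\mathcal E$ of probability at least $1-T^{-4}$ on which the projection in step 2 is never active and, for all $k\le K$,*
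$$\|\tilde Y_k-Y_{[k]}\|\le\Gamma,\qquad\|\hat{\mathbf g}_{[k]}-\mathbf g_{[k]}\|\le\Gamma,\qquad\|\tilde Y_k\|\le2\Lambda.$$

**Lemma 5.** *The shifts satisfy*
$$\mathbb E\sum_t\langle\mathbf g_t,\mathbf s_t\rangle\le-\frac\eta2\,\mathbb E\sum_k\|\hat{\mathbf g}_{[k]}\|^2+\eta T\Big(\frac{V^2}2+484\tau\Big)+22.$$

*Proof.* Both lemmas are proved in Appendix D.

**Theorem 1.** *Under Assumptions 1–2, FEW satisfies*
$$\bar{\mathcal R}(T)=\mathcal O\Big(\sqrt{d\tau T\ln T}+d^4\ln T\,\big(d^{1.5}\sqrt{T\iota}+\tau+\nu\big)\Big).$$

*Proof.* See Appendix E.

The noise level $\nu$ is not multiplied by any power of $T$. This property is what makes the price of privacy additive.

## 4 DP-FEW and Its Analysis

### 4.1 DP-FEW

Since $\hat Y_t$ is a sum of terms known to individual nodes, each node can run its own tree counters.

Let $b(t)$ be the largest power of two dividing $t$. Put $I_t=\{t-b(t)+1,\dots,t\}$ and $h=\lfloor\log_2T\rfloor+1$. Each round lies in at most $h$ of the sets $I_1,\dots,I_T$. Each prefix $\{1,\dots,t\}$ is a disjoint union of at most $h$ of them.

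---

**Algorithm 1: DP-FEW (node $i$)**

Set $\sigma=24hd^2/(\rho\epsilon)$ and $\nu=3d\sigma\sqrt{nh}\,\iota$. For $t=1,\dots,T$:

1. Execute round $t$ of Protocol 1 and observe $r_i(t)$.

2. For $j=1,2$, draw $\boldsymbol\xi_i^{(j)}(t)$ with independent $\mathrm{Lap}(\sigma)$ entries, and form
$$\mathsf m_i^{(j)}(t)=\sum_{s\in I_t}r_i(s)\Psi_s+\boldsymbol\xi_i^{(j)}(t).\tag{7}$$

3. Send to the out-neighbors all known messages that were created in the last $\tau$ rounds.

4. Once all messages of a round $s$ have arrived, compute
$$P^{(j)}(s)=P^{(j)}(s-b(s))+\sum_{l=1}^n\mathsf m_l^{(j)}(s).$$

---

All nodes run Protocol 1 on identical inputs, so they agree exactly on $\mathbf x(t)$. As a result, the product form of $\mathcal X$ is never used, and coupled convex constraints are also allowed.

### 4.2 Differential Privacy Analysis of DP-FEW

**Theorem 2.** *Under Assumption 1, DP-FEW is $\epsilon$-differentially private over the whole horizon.*

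*Proof.* See Appendix F.

### 4.3 Pseudo-Regret Analysis

**Theorem 3.** *Suppose that Assumption 1 holds, with feedback (B) or (P), on a network with flooding time $\tau$. For every $\epsilon>0$, DP-FEW satisfies*
$$\bar{\mathcal R}(T)=\mathcal O\Big(\sqrt{d\tau T\iota}+d^{5.5}\sqrt T\,\iota^{1.5}+d^4\tau\iota+\frac{\sqrt n\,d^{7.5}\iota^{3.5}}\epsilon\Big).$$

*Proof.* See Appendix G.

Taking $n=\tau=1$ gives a centralized statement.

**Corollary 1.** *Bandit convex optimization with bounded losses on any convex body in $\mathbb R^d$, against an oblivious adversary, admits an $\epsilon$-differentially private algorithm with expected regret $\tilde{\mathcal O}(d^{5.5}\sqrt T+d^{7.5}/\epsilon)$.*

**Remark 1.** The only expensive step is the selection of one frame per epoch. Suppose that $\mathcal X$ has a membership oracle and lies between two known balls. Up to a constant, $\ln p_k$ is an explicit sum of fewer than $k$ terms. On $\mathcal E$, Lemma 3(b) and (6) give $\max\Delta_{k+1}\le2\max\Delta_k+d$, so the logarithm of the conditioning of $p_k$ stays polynomial.

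Log-concave sampling [23] then returns a frame with polynomially many real operations and oracle calls, and with failure probability at most $T^{-2}$. If infeasible decisions are replaced by $\mathbf x^\circ$, failures add $\mathcal O(1)$ to the regret and do not affect privacy.

## 5 Lower Bounds

Call an ordered pair $(i,j)$ of nodes *$D$-separated* if the following holds for every $q\ge0$: nothing that $i$ observes in rounds $qD+1,\dots,(q+1)D$ can reach $j$ before its decision in round $(q+1)D$.

**Theorem 4.** *Let $\mathcal X=[-1,1]^n$, so that $d=n$. Under either kind of feedback:*

*(a) If the network has $m$ disjoint $D$-separated pairs, then every algorithm, private or not, has $\bar{\mathcal R}(T)\ge\frac1{11}\min\{T,\sqrt{mDT}\}$ on some input.*

*(b) If $\epsilon\le1$, then every $\epsilon$-differentially private algorithm has $\bar{\mathcal R}(T)\ge\frac16\min\{T,d/\epsilon\}$ on some input.*

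*Proof.* See Appendix H.

Part (a) combines the block construction for delayed feedback [24] with a nonsmooth coupling term. This term prevents the informed node from profiting alone. Part (b) is a standard group-privacy argument.

Every fixed digraph of diameter $\tau$ has a $\tau$-separated pair. A complete graph that is active only in rounds $\tau,2\tau,\dots$ has flooding time $\tau$ and $\lfloor n/2\rfloor$ disjoint $\tau$-separated pairs. So the term $\sqrt{d\tau T}$ in Theorem 3 is necessary, including its dimension factor.

Combining Theorems 3 and 4 with the trivial bound $2T$ gives the minimax rate.

**Corollary 2.** *Fix $n\ge2$, and let $\mathcal X=[-1,1]^n$ and $\epsilon\le1$. Under either kind of feedback, the minimax regret of $\epsilon$-differentially private algorithms over networks with flooding time $\tau$ is*
$$\min\{T,\ \sqrt{\tau T}+1/\epsilon\},$$
*up to factors that are polynomial in $n$ and $\log T$.*

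## 6 Conclusion

Convex nondecomposable objectives can be learned privately from cost measurements alone, without smoothness or a trusted party, and with one privacy budget for the whole horizon. In fixed dimension and up to logarithms, the network multiplies the regret by $\sqrt\tau$, while privacy adds $1/\epsilon$. Both effects are unavoidable.

The regret bound requires bounded feedback and costs that do not react to the transcript. The best dependence on the dimension remains open.

## Appendix A: Proof of Lemma 1

Let $U_t$ be a public uniform variable on $[0,1)$, and regard it as part of $\omega_t$. Every node queries $\mathbf y=\mathbf x^\circ+U_t(\mathbf x(t)-\mathbf x^\circ)$ and sets
$$r_i(t)=\langle\mathbf q_{i,t}(\mathbf y,\omega_t),\mathbf x_i(t)-\mathbf x_i^\circ\rangle.$$
Then $\sum_i|r_i(t)|\le1$.

The function $u\mapsto f_t(\mathbf x^\circ+u(\mathbf x(t)-\mathbf x^\circ))$ is convex and continuous on $[0,1]$. For almost every $u$, its derivative is the inner product of $\mathbf x(t)-\mathbf x^\circ$ with any subgradient of $f_t$ at the corresponding point. Integrating over $u$ shows that $\sum_ir_i(t)$ has conditional mean $f_t(\mathbf x(t))-f_t(\mathbf x^\circ)$. ∎

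## Appendix B: Proof of Lemma 2

Every point of the ball of radius $\rho$ has a ball of radius $1/11$ around it inside the domain. Since $|\phi|\le1$, the subgradients at these points have norm at most $22$. In particular, $\nabla\phi$ exists almost everywhere on that ball.

Define the random tangent plane
$$\ell_W(\mathbf z)=\phi(\rho W)+\langle\nabla\phi(\rho W),\mathbf z-\rho W\rangle\le\phi(\mathbf z).$$
Its mean is $\ell(\mathbf z)=a-c+\langle\mathbf g,\mathbf z\rangle$. Hence $\psi=\phi-\ell$ is convex and nonnegative, and $\mathbb E\psi(\rho W)=c$.

**(a)** The gradient bound gives $\|\mathbf g\|\le22$, $\|H\|\le22$ and $c\le22\rho\le1$. Also $c\ge0$ because $\psi\ge0$.

**(b)** For Lipschitz $F$, the divergence theorem gives $\mathbb E\,\partial_lF(W)=d\,\mathbb E[F(\Theta)\Theta_l]$. Apply it to $F(\mathbf w)=\phi(\rho\mathbf w)$ and to $F(\mathbf w)=w_j\phi(\rho\mathbf w)$. This gives the first two identities. The third follows by taking the trace of the second.

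**(c)** For a unit vector $\boldsymbol\theta$, the weight $1+\langle\boldsymbol\theta,W\rangle$ is nonnegative and has mean $1$. Therefore
$$\phi(\mathbf z)\ge\mathbb E\big[(1+\langle\boldsymbol\theta,W\rangle)\ell_W(\mathbf z)\big]=\ell(\mathbf z)+\langle\boldsymbol\theta,H\mathbf z\rangle+\mathbb E\big[\langle\boldsymbol\theta,W\rangle\ell_W(\mathbf 0)\big].$$
We have $\mathbb EW=0$, $\ell_W(\mathbf 0)\le\phi(\mathbf 0)$, and $\phi(\mathbf 0)\le a$ by Jensen's inequality. So the last term equals
$$-\mathbb E\big[\langle\boldsymbol\theta,W\rangle(\phi(\mathbf 0)-\ell_W(\mathbf 0))\big]\ge-(\phi(\mathbf 0)-a+c)\ge-c.$$
Maximizing over $\boldsymbol\theta$ proves (c).

**(d)** By convexity, $\psi\ge\psi(\mathbf s)$ on a half-space whose boundary passes through $\mathbf s$. Each marginal of $\rho W$ is symmetric and log-concave, with variance $\rho^2/(d+2)$. By Proposition 1(a), this half-space contains $\rho W$ with probability at least
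$$\frac12-\frac{\gamma\sqrt{d+2}}\rho\ge\frac12-\frac{\sqrt3}8\ge\frac14.$$
Thus $\psi(\mathbf s)\le4c$, which is (d). ∎

## Appendix C: Proof of Lemma 3

For a unit vector $\boldsymbol\theta$, write $\langle\boldsymbol\theta,Z\rangle=v_0+v_1\xi$. Here $|v_0|\le\vartheta<10^{-3}$, $1\le v_1\le\sqrt2$, and $\xi$ is as in Proposition 1(a). The density of $\langle\boldsymbol\theta,Z\rangle$ is at most $1$, and
$$\mathbb E|\langle\boldsymbol\theta,Z\rangle|\ge\tfrac14,\qquad\mathbb P[\langle\boldsymbol\theta,Z\rangle\ge y]\le e^{1-y/2}.\tag{8}$$
The second bound is trivial for $y\le2$. For $y>2$ it follows from $(y-\vartheta)/\sqrt2\ge y/2$.

**(a)** Since $\mathbb E\xi=0$ and $\mathbb E|\xi|\ge1/4$, we have $\mathbb E\max(\xi,0)\ge1/8$. So the compact convex set $A^{-1}(\mathcal X-\boldsymbol\mu)$ has support function at least $1/8-\vartheta\ge0.124$ in every unit direction. It therefore contains the stated ball.

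**(b)** Write $A^{-1}(\mathbf u-\boldsymbol\mu)=R\boldsymbol\theta$ with $R\ge0$ and $\|\boldsymbol\theta\|=1$. Log-concavity gives
$$p\big((\mathbf x+\mathbf u)/2\big)\ge\sqrt{p(\mathbf x)p(\mathbf u)}\ge p(\mathbf x)e^{-\Delta(\mathbf u)/2}.$$
By Chebyshev's inequality, the set $\{\langle\boldsymbol\theta,Z\rangle\ge-2\}$ has probability at least $1/2$. The map $\mathbf x\mapsto(\mathbf x+\mathbf u)/2$ has Jacobian $2^{-d}$ and sends this set into $\{\langle\boldsymbol\theta,Z\rangle\ge R/2-1\}$. By (8),
$$2^{-d-1}e^{-\Delta(\mathbf u)/2}\le e^{3/2-R/4}.$$
Hence $R\le2\Delta(\mathbf u)+4(d+1)\ln2+6\le2\Delta(\mathbf u)+12d$.

**(c)** We bound three exponential moments.

First, let $\mathbf x^*$ maximize $p$. Convexity gives $\Delta(\mathbf x^*+(1-3\lambda)(\mathbf x-\mathbf x^*))\le(1-3\lambda)\Delta(\mathbf x)$. A change of variables then yields
$$\mathbb Ee^{3\lambda\Delta(X)}=\frac{\int_{\mathcal X}e^{-(1-3\lambda)\Delta}}{\int_{\mathcal X}e^{-\Delta}}\le(1-3\lambda)^{-d}\le e^{6\lambda d}.$$

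Second, Proposition 1(a) gives $\mathbb E|\xi|^j\le e\,j!$. For $|y|\le1/8$, it follows that
$$\mathbb Ee^{y\xi}\le1+\frac{y^2}2+e\sum_{j\ge3}|y|^j\le e^{y^2}.$$
Since $3\sqrt2\,\beta\|\mathbf g\|\le1/8$, we obtain
$$\ln\mathbb Ee^{-3\beta\langle\mathbf g,Z\rangle}\le3\beta\vartheta\|\mathbf g\|+18\beta^2\|\mathbf g\|^2.$$

Third, let $\mathbf h_j$ be the rows of $H$. Jensen's inequality and (8) give
$$\mathbb E\|HZ\|\ge\Big(\sum_j\big(\mathbb E|\langle\mathbf h_j,Z\rangle|\big)^2\Big)^{1/2}\ge\frac{\|H\|}4.$$
Also $\mathbb E\|HZ\|^2\le2\|H\|^2$. Since $e^{-y}\le1-y+y^2/2$ for $y\ge0$,
$$\ln\mathbb Ee^{-3\beta\|HZ\|}\le-\tfrac34\beta\|H\|+9\beta^2\|H\|^2.$$

By Hölder's inequality, the left side of (c) is at most the average of the three logarithmic moments. ∎

## Appendix D: Proofs of Lemmas 4 and 5

Let $\mathcal F_t$ be generated by the entire processes $N^{(1)},N^{(2)}$, the coins used to select frames, and the draws and noises $\omega_s$ of rounds $s\le t$. Put $\mathcal F_t=\mathcal F_0$ for $t<0$.

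The epoch of round $t$, its starting time, its frame, $\mathbf s_t$ and $Y_t$ are all $\mathcal F_{t-\tau}$-measurable. By (2) and Lemma 2(b),
$$\mathbb E[\hat Y_t\mid\mathcal F_{t-1}]=Y_t.\tag{9}$$

**Proof of Lemma 4.** The martingale $\sum_{s\le t}(\hat Y_s-Y_s)$ has increments of norm at most $2V$. Let $\mathcal E$ be the event that its norm never exceeds $3V\sqrt{T\iota}$ and that $\|N^{(j)}(t)\|\le\nu$ for all $j,t$. Proposition 1(b) and Assumption 2 give $\mathbb P[\mathcal E^c]\le T^{-4}$.

On $\mathcal E$, the sum of $\hat Y_s-Y_s$ over any interval has norm at most $6V\sqrt{T\iota}$. This proves the second inequality.

Now take a window of epoch $k$ that omits at most $\tau$ of the epoch's rounds. Its window sum differs from $Y_{[k]}$ by at most $6V\sqrt{T\iota}+2\nu+32\tau=\Gamma$. This applies to $\tilde Y_k$, which proves the first inequality.

It also applies to $Q^{(1)}(t)$ after step 1 in the last round $t$ of the epoch. That window sum has norm below $\Lambda$. Hence $\|\tilde Y_k\|\le\Lambda+2\Gamma\le2\Lambda$.

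Finally, after step 1 of any round, $\|Q^{(2)}(t)\|\le\Lambda+4\nu\le2\Lambda$. Since $2\Lambda\eta=\gamma$, the projection is inactive. ∎

**Proof of Lemma 5.** For $t$ in epoch $k$, write the vector part of $Q^{(2)}(t)$ as $\mathbf S_t+\mathbf n_t$. Here $\mathbf S_t=\sum_{s=t_k}^{t-\tau}\hat{\mathbf g}_s$, and $\mathbf n_t$ comes from $N^{(2)}$.

The process $N^{(2)}$ affects only the decisions of shift rounds. The feedback of those rounds is multiplied by $\Psi_t=0$, and the costs are fixed in advance. Therefore the epochs, the frames, and all $\mathbf g_t$ and $\hat{\mathbf g}_t$ are independent of $N^{(2)}$. It follows that
$$\mathbb E\langle\mathbf g_t,\mathbf n_t\rangle=0,\qquad\mathbb E\|\mathbf n_t\|^2\le4\nu^2.$$

Put $\mathbf s_t'=-\eta(\mathbf S_t+\mathbf n_t)$. Then $(\mathbb E\|\mathbf s_t'\|^2)^{1/2}\le\eta(VT+2\nu)\le T$. Moreover, $\|\mathbf s_t-\mathbf s_t'\|\le\|\mathbf s_t'\|\mathbf 1_{\mathcal E^c}$. The Cauchy–Schwarz inequality gives $\mathbb E|\langle\mathbf g_t,\mathbf s_t-\mathbf s_t'\rangle|\le22/T$. Together with (9), this yields
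$$\mathbb E\sum_t\langle\mathbf g_t,\mathbf s_t\rangle\le-\eta\,\mathbb E\sum_t\langle\hat{\mathbf g}_t,\mathbf S_t\rangle+22.\tag{10}$$

Let $J_{st}$ indicate that rounds $s$ and $t$ lie in the same epoch. Expanding the squares gives
$$\sum_t\langle\hat{\mathbf g}_t,\mathbf S_t\rangle=\frac12\sum_k\|\hat{\mathbf g}_{[k]}\|^2-\frac12\sum_t\|\hat{\mathbf g}_t\|^2-\sum_t\sum_{t-\tau<s<t}J_{st}\langle\hat{\mathbf g}_t,\hat{\mathbf g}_s\rangle.$$
For $t-\tau<s<t$, both $J_{st}$ and $\mathbf g_t$ are $\mathcal F_{s-1}$-measurable. Applying (9) twice gives
$$\mathbb E[J_{st}\langle\hat{\mathbf g}_t,\hat{\mathbf g}_s\rangle]=\mathbb E[J_{st}\langle\mathbf g_t,\mathbf g_s\rangle]\le484.$$
Substitute these bounds and $\|\hat{\mathbf g}_t\|\le V$ into (10). ∎

## Appendix E: Proof of Theorem 1

**Step 1: reduction to epochs.** By Lemma 2(b) and (d),
$$\mathbb E[f_t(\mathbf x(t))\mid\mathcal F_{t-1}]\le a_t+2c_t+\tfrac13\langle\mathbf g_t,\mathbf s_t\rangle.$$
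For $\mathbf u\in\mathcal X$, define
$$\Xi_k(\mathbf u)=a_{[k]}+2c_{[k]}-f_{[k]}(\mathbf u)-\frac\eta6\|\hat{\mathbf g}_{[k]}\|^2.$$
Lemma 5 gives
$$\mathbb E\sum_t\big(f_t(\mathbf x(t))-f_t(\mathbf u)\big)\le\mathbb E\sum_k\Xi_k(\mathbf u)+\mathcal O\big(\eta T(V^2+\tau)+1\big).\tag{11}$$
Always $\sum_k\Xi_k(\mathbf u)\le4T$, so $\mathcal E^c$ contributes at most $1$. Steps 2 and 3 take place on $\mathcal E$.

**Step 2: the cost of one epoch.** Put $\mathbf z=A_k^{-1}(\mathbf u-\boldsymbol\mu_k)$. Sum Lemma 2(c) over the epoch and use the triangle inequality:
$$a_{[k]}+2c_{[k]}-f_{[k]}(\mathbf u)\le4c_{[k]}-\langle\mathbf g_{[k]},\mathbf z\rangle-\|H_{[k]}\mathbf z\|.$$
By Lemma 4 and the choice of $\rho$,
$$4c_{[k]}\le4\rho\sqrt d\,\|H_{[k]}\|\le\tfrac18(\|\tilde H_k\|+\Gamma).$$
Let $\Delta_k$ be the function $\Delta$ of Lemma 3 for $p_k$. By Lemmas 4 and 3(b),
$$-\langle\mathbf g_{[k]},\mathbf z\rangle-\|H_{[k]}\mathbf z\|\le-m_k(\mathbf u)+2\Gamma\|\mathbf z\|\le-m_k(\mathbf u)+4\Gamma\Delta_k(\mathbf u)+24d\Gamma.$$

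The update (6) can be written as
$$p_{k+1}=\frac{p_k\,e^{\lambda\Delta_k-\beta m_k}}{\mathcal Z_k},\qquad\mathcal Z_k=\mathbb E_{p_k}e^{\lambda\Delta_k-\beta m_k}.$$
Since $\lambda=4\Gamma\beta$, this gives the identity
$$-m_k(\mathbf u)+4\Gamma\Delta_k(\mathbf u)=\frac1\beta\ln\frac{p_{k+1}(\mathbf u)}{p_k(\mathbf u)}+\frac{\ln\mathcal Z_k}\beta.$$
We have $\lambda\le1/6$ and $\beta\|\tilde{\mathbf g}_k\|\le2\beta\Lambda\le1/40$. Lemma 3(c) therefore gives
$$\frac{\ln\mathcal Z_k}\beta\le8d\Gamma+2\vartheta\Lambda+24\beta\Lambda^2-\frac14\|\tilde H_k\|.$$
By (5), the error terms in these displays add up to at most
$$33d\Gamma+2\vartheta\Lambda+24\beta\Lambda^2\le(0.0066+0.005+0.006)\gamma\Lambda\le\frac{\gamma\Lambda}{48}.$$
We conclude that
$$\Xi_k(\mathbf u)\le\frac1\beta\ln\frac{p_{k+1}(\mathbf u)}{p_k(\mathbf u)}+\frac{\gamma\Lambda}{48}-\frac18\|\tilde H_k\|-\frac\eta6\|\hat{\mathbf g}_{[k]}\|^2.\tag{12}$$

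**Step 3: every completed epoch pays for itself.** If $k<K$, then $\|\tilde Y_k\|\ge\Lambda$. There are two cases.

- If $\|\tilde H_k\|\ge\Lambda/2$, then $\frac18\|\tilde H_k\|\ge\Lambda/16\ge\gamma\Lambda/48$.
- Otherwise $\|\tilde{\mathbf g}_k\|\ge\frac{\sqrt3}2\Lambda$. Lemma 4 gives $\|\hat{\mathbf g}_{[k]}\|\ge\frac{\sqrt3}2\Lambda-2\Gamma\ge\Lambda/2$, and so $\frac\eta6\|\hat{\mathbf g}_{[k]}\|^2\ge\gamma\Lambda/48$.

In both cases the last three terms of (12) have a nonpositive sum. Summing over $k\le K$ gives, for all $\mathbf u\in\mathcal X$,
$$\sum_k\Xi_k(\mathbf u)\le\frac1\beta\ln\big(p_{K+1}(\mathbf u)\operatorname{vol}\mathcal X\big)+\frac{\gamma\Lambda}{48}.\tag{13}$$

**Step 4: averaging the comparator.** Let $\mathbf u^*$ attain the minimum in (1). Take $\mathbf u$ uniform on $(1-1/T)\mathbf u^*+\mathcal X/T$, a subset of $\mathcal X$ with volume $T^{-d}\operatorname{vol}\mathcal X$.

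Convexity gives $f_t(\mathbf u)\le f_t(\mathbf u^*)+2/T$. By Jensen's inequality, the logarithm in (13) has average at most $d\ln T$. Hence (11) yields
$$\bar{\mathcal R}(T)\le\frac{d\ln T}\beta+\frac{\gamma\Lambda}{48}+\mathcal O\big(\eta T(V^2+\tau)+1\big).$$
By (5), the first two terms are $\mathcal O(d^4\Gamma\ln T+\sqrt{d\tau T\ln T})$. Also $\eta\tau T\le\sqrt{d\tau T\ln T}$. Finally, $\eta V^2T\le\Gamma$ because $\Lambda\ge\Gamma\ge V\sqrt T$. Substituting the value of $\Gamma$ and $V=160d^{1.5}$ completes the proof. ∎

## Appendix F: Proof of Theorem 2

Let two inputs differ only in round $t_0$. Fix the public coins and all $\omega_t$. The decision $\mathbf x(t)$ is then a function of the earlier messages (7), and this function is the same for both inputs.

Fix a value for the entire collection of messages. This fixes all decisions, so the numbers $r_i(t)$ agree between the two inputs for every $t\ne t_0$. By the chain rule, the joint density of the messages is a product of Laplace densities. Their centers can differ only when $t_0\in I_t$, which happens for at most $h$ values of $t$.

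We have $\|\Psi_{t_0}\|_1\le\frac{3d}\rho(\sqrt d+d)\le6d^2/\rho$. Summed over the nodes and both copies, the $\ell_1$ distance between the centers is at most
$$2h\sum_i|r_i(t_0)-r_i'(t_0)|\,\|\Psi_{t_0}\|_1\le\frac{24hd^2}\rho=\sigma\epsilon.$$
The density ratio is therefore at most $e^\epsilon$. The view is a function of the messages and the public coins. Integrating over the fixed variables proves the claim. ∎

## Appendix G: Proof of Theorem 3

We verify Assumption 2. Flooding delivers $P^{(j)}(t)$ to all nodes by round $t+\tau$. Each entry of $N^{(j)}(t)$ is a sum of at most $nh$ independent $\mathrm{Lap}(\sigma)$ variables. The two copies use separate variables, so centering and independence hold.

There are at most $2d^2$ entries. Hence $\mathbb E\|N^{(j)}(t)\|^2\le4d^2nh\sigma^2\le\nu^2$.

For a single entry $\zeta$, the Laplace moment generating function gives
$$\mathbb E\exp\Big(\pm\frac\zeta{2\sigma\sqrt{nh}}\Big)\le\Big(1-\frac1{4nh}\Big)^{-nh}\le\frac43.$$
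Thus $\mathbb P[|\zeta|>2\sigma\sqrt{nh}\,\iota]\le\frac83e^{-\iota}$. A union bound over at most $4d^2T$ entries gives failure probability at most $T^{-4}/2$. Outside the failure event,
$$\|N^{(j)}(t)\|\le2\sqrt2\,d\sigma\sqrt{nh}\,\iota\le\nu\quad\text{for all }j,t.$$

Finally, $\nu=\mathcal O(\sqrt n\,d^{3.5}\iota^{2.5}/\epsilon)$. Theorem 1 gives the result for feedback (B), and Lemma 1 extends it to feedback (P). ∎

## Appendix H: Proof of Theorem 4

Take $\mathbf x^\circ=\mathbf 0$. In both parts we draw the input at random before the first round. A lower bound on the average regret then holds for some fixed input. Unused rounds have zero cost.

**(a)** Put $D'=\min\{D,T\}$, $m'=\min\{m,\lfloor T/D'\rfloor\}$ and $J=\lfloor T/(m'D')\rfloor$. Then
$$m'D'\ge\min\{mD,T/2\},\qquad J\ge\frac T{2m'D'}.$$
Divide the first $m'JD'$ rounds into consecutive blocks of length $D'$. Assign $J$ blocks to each of $m'$ separated pairs. In a block assigned to $(i,j)$, draw a fresh uniform sign $\zeta$ and set
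$$f_t(\mathbf x)=\tfrac13\big(|x_i-x_j|+\zeta x_i\big)\ge\tfrac13\zeta x_j.$$

Under (B), node $i$ observes the whole cost and the other nodes observe zero. Under (P), use the subgradient given by the convention $\operatorname{sign}(0)=0$. Both satisfy Assumption 1, and only the feedback of node $i$ involves $\zeta$.

By separation, $x_j(t)$ is independent of $\zeta$ throughout the block. The algorithm's expected total cost is therefore nonnegative.

The comparator sets $x_i=x_j=\pm1$ for each pair, opposite to the sum of that pair's signs. A sum of $J$ independent signs has second moment $J$ and fourth moment at most $3J^2$. By Hölder's inequality, its expected absolute value is at least $\sqrt{J/3}$. The average regret is thus at least
$$\frac{m'D'}3\sqrt{\frac J3}\ge\frac13\sqrt{\frac{m'D'T}6}\ge\frac1{11}\min\{\sqrt{mDT},T\}.$$

**(b)** Put $L=\min\{\lfloor1/\epsilon\rfloor,T\}$ and $m'=\min\{d,\lfloor T/L\rfloor\}$. Then $m'L\ge\frac12\min\{d/\epsilon,T\}$. For each $j\le m'$, use $L$ rounds with $f_t(\mathbf x)=\zeta_jx_j$ and exact feedback, where the $\zeta_j$ are independent uniform signs. Each such round contributes $1+\zeta_jx_j(t)$ to the regret.

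Fix the other signs, and let $\mathbb E_\pm$ denote expectation under $\zeta_j=\pm1$. The two inputs differ in $L\le1/\epsilon$ rounds. Applying Definition 2 repeatedly gives $\mathbb E_+[1+x_j(t)]\ge e^{-1}\mathbb E_-[1+x_j(t)]$. Hence
$$\tfrac12\mathbb E_+[1+x_j(t)]+\tfrac12\mathbb E_-[1-x_j(t)]\ge e^{-1}.$$
Summing over the $m'L$ rounds proves the claim. ∎
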